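# A Derivative-Free Proof that Estimating the Behavior Policy Does Not Increase Asymptotic Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider off-policy evaluation by importance sampling when the behavior policy is estimated from the trajectories being re-weighted. Hanna, Niekum, and Stone (2019) state that, for a correctly specified policy class, this estimator is consistent and has asymptotic variance no larger than that of ordinary importance sampling. We give a short, self-contained proof of both results in their setting of finite Markov decision processes. The proof uses one fact about the estimated policy: its likelihood is at least that of the true policy. This bounds the evaluation error in terms of Pearson's chi-square statistic, and the variance inequality follows by comparing tails. No policy is differentiated, so the policy class can be arbitrary. In continuous spaces we show that both results are false without regularity conditions, and we extend the argument under such conditions.

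## 1 Introduction

Before a reinforcement learning agent is deployed, we often need to predict its performance from data that another policy collected. *Importance sampling* does so by weighting each observed return with the ratio of its probabilities under the *evaluation policy* and the *behavior policy*. Hanna et al. (2019) study *regression importance sampling* (RIS), which puts a maximum likelihood estimate of the behavior policy in the denominator. Their main theoretical result is that this substitution preserves consistency (their Proposition 1) and does not increase asymptotic variance (their Corollary 1).

They obtain the variance result from a theorem of Henmi et al. (2007). The standard proof of such theorems linearizes the estimated parameter, computes the limiting variance with the Fisher information, and recognizes the answer as a projection.

In this paper, we prove the inequality without computing the variance. Let $\sigma^2$ be the asymptotic variance of ordinary importance sampling. We show that the scaled error of RIS is asymptotically no larger than $\sigma$ times the length of a standard Gaussian vector. The bound looks wasteful, since the vector has one coordinate per possible state-action sequence. However, the dimension does not affect the exponential rate at which the tail decays, and that rate determines the variance of a normal distribution.

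For finite state and action spaces, this proves the results of Hanna et al. with their smoothness hypotheses removed. They also remark that the results carry over to continuous spaces. That extension needs further hypotheses. We prove it by the same argument together with two Taylor expansions, and there the saving over the standard proof is modest.

## 2 Preliminaries

This section fixes notation and defines the two estimators.

### 2.1 Notation

The environment is a Markov decision process (MDP) with finite horizon $L$. Its state and action spaces are finite unless we say otherwise, and its rewards may be random. A trajectory $H$ has return $g(H)$, which is integrable under the evaluation policy $\pi_e$ with mean $v$. The data set $\mathcal D$ consists of $m$ independent trajectories $H_1,\dots,H_m$ from the behavior policy $\pi_b$. As importance sampling requires, $\pi_b$ can take every action that $\pi_e$ can.

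We write $\mathbf E$ for expectation under $\pi_b$ and $\mathbf E_m$ for the average over $\mathcal D$. The length of a standard Gaussian vector in $\mathbb R^k$ is denoted $\chi_k$. An estimator $T$ has *asymptotic variance* $\operatorname{Var}_A(T)=\tau^2$ if $\sqrt m\,(T-v)$ converges in distribution to a normal law with variance $\tau^2\ge0$.

### 2.2 Importance Sampling Estimators

Let $w_\pi(H)$ be the product of the probabilities that $\pi$ gives to the actions in $H$, and set

$$X=g(H)\,\frac{w_{\pi_e}(H)}{w_{\pi_b}(H)},\qquad \mathbf EX=v,\qquad \sigma^2=\operatorname{Var}X .$$

Ordinary importance sampling is $\operatorname{OIS}=\mathbf E_mX$, so $\operatorname{Var}_A(\operatorname{OIS})=\sigma^2$. In statements about variance we take $\sigma<\infty$, since otherwise there is nothing to prove.

Let $\Pi^n$ be a class of policies that may depend on the current state and the preceding $n$ states and actions. Let $\pi_{\mathcal D}$ maximize $\mathbf E_m\log w_\pi$ over $\Pi^n$. Then

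$$\operatorname{RIS}=\operatorname{RIS}(n)=\mathbf E_m\!\left[X\,\frac{w_{\pi_b}}{w_{\pi_{\mathcal D}}}\right].$$

If $\pi_b\in\Pi^n$, then

$$\mathbf E_m\log w_{\pi_{\mathcal D}}\ \ge\ \mathbf E_m\log w_{\pi_b}.\tag{1}$$

Our main proofs use no other property of $\pi_{\mathcal D}$.

## 3 Sampling Error Before and After Estimation

Call a trajectory with its rewards deleted a *path*. Let $k$ be the number of paths that have positive probability under $\pi_b$. All unlabeled sums run over these paths. For such a path $h$, let $f(h)$ be its frequency in $\mathcal D$, and let $q(h)$ and $\hat q(h)$ be its probabilities under $\pi_b$ and $\pi_{\mathcal D}$. The environment's probabilities cancel in ratios, so $\hat q/q=w_{\pi_{\mathcal D}}/w_{\pi_b}$. Define

$$\delta=f-q,\qquad \hat\delta=f-\hat q,\qquad \|a\|^2=\sum a^2/q .$$

Thus $\delta$ is the sampling error relative to the true policy, $\hat\delta$ is the sampling error relative to the estimated policy, and $m\|\delta\|^2$ is Pearson's statistic.

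The proof is easiest to preview when rewards are deterministic. The error of OIS is then $\sum(X-v)\delta$. To first order, the error of RIS is $\sum(X-v)\hat\delta$, and (1) says that $\|\hat\delta\|\le\|\delta\|$. The Cauchy–Schwarz inequality gives

$$|\operatorname{RIS}-v|\le(\sigma+o(1))\,\|\delta\| .$$

After scaling by $\sqrt m$, the right side converges in distribution to $\sigma\chi_{k-1}$. A normal variable with variance above $\sigma^2$ has tails too heavy to obey such a bound.

## 4 Theoretical Properties of RIS

We summarize the results here and prove them in the appendices. Appendices A and B contain the entire proof for finite MDPs.

- **Proposition 1:** For every $n$ and every class $\Pi^n$ containing $\pi_b$, RIS converges to $v$ almost surely (Appendix A).

- **Theorem 1:** For every $n$ and every class $\Pi^n$ containing $\pi_b$,
$$\limsup_{m\to\infty}\Pr\big(\sqrt m\,|\operatorname{RIS}-v|>t\big)\le\Pr(\sigma\chi_k\ge t)\quad\text{for all }t>0.\tag{2}$$
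Consequently, $\operatorname{Var}_A(\operatorname{RIS})\le\operatorname{Var}_A(\operatorname{OIS})$ whenever the left side is defined (Appendix B). Corollary 1 of Hanna et al. is the case of a twice differentiable class.

- **Continuous spaces:** For regular parametric classes, the same conclusions hold in arbitrary state and action spaces. For these classes we also prove that $\operatorname{Var}_A(\operatorname{RIS})$ is defined (Appendix C).

- **Both qualifications are necessary:** In a finite MDP, a smooth class can give a non-normal limit whose variance exceeds $\sigma^2$. With continuous actions, a smooth class can make RIS inconsistent, or give it a normal limit with variance $4\sigma^2$ (Appendix D).

## 5 Related Work

The benefit of estimating a known parameter has a long history in statistics (Pierce, 1982; Robins et al., 1992; Henmi & Eguchi, 2004). Henmi et al. (2007) established it for importance sampling. Zhou et al. (2025) give the projection argument for MDPs, assuming bounded rewards, policies bounded away from zero, two bounded derivatives, and nonsingular Fisher information. They also obtain a variance formula and monotonicity in $n$, which we do not pursue. Herren and Hahn (2023) give finite-sample comparisons for count-based propensity estimates with discrete covariates.

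The projection argument is the simplest earlier proof we know that covers general parametric classes. It needs consistency of the estimated parameter, an expansion of the score equation, the information identity, inversion of the information matrix, and an expansion of the weights in the parameter. Appendices A and B use none of these. They rely on the law of large numbers, the central limit theorem, and the Cauchy–Schwarz inequality.

Our ingredients have their own history. Lemma 1 adapts the classical likelihood comparison for multinomial models (Rao, 1957; Birch, 1964). Bounding a linear contrast by a chi-square statistic is the device of Scheffé (1953), and measuring variance through tail decay goes back to Bahadur (1960). Our contribution is the observation that these crude bounds already give the sharp variance inequality. We have not seen this argument elsewhere.

Appendix C uses standard likelihood expansions, the consistency argument of Wald (1949), and a bound on sample maxima familiar from Owen (1990). The examples in Appendix D draw on the cone limits of Chernoff (1954) and the inconsistent maximum likelihood estimators of Bahadur (1958) and Le Cam (1990).

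## 6 Discussion and Future Work

Because only (1) is used, Proposition 1 and Theorem 1 cover over-parameterized classes and behavior policies on the boundary of the class. They also cover incomplete optimization, provided training reaches the likelihood of $\pi_b$.

The results are asymptotic, and RIS can be biased at every sample size. For example, take a one-step problem with two actions, reward $1$, and $\pi_e=\pi_b$ uniform. Count-based RIS then has mean $1-2^{-m}$. The bound (2) is also too loose to give useful confidence intervals when $k$ is large. A finite-sample version that replaces $k$ by a measure of the size of $\Pi^n$ would be valuable.

## 7 Conclusion

A maximum likelihood policy fits the data at least as well as the true behavior policy. We have shown that, in finite MDPs, this fact alone implies the consistency of RIS and its asymptotic variance inequality.

## Appendix A: RIS is Consistent for Every Correctly Specified Class

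In this appendix we turn (1) into a comparison of sampling errors and deduce consistency.

**Lemma 1.** *If (1) holds, then almost surely*

$$\hat q\to q,\qquad \|\hat\delta\|\le(1+o(1))\|\delta\|,\qquad \sum\hat\delta=O(\|\delta\|^2).$$

*Proof.* By the strong law, $f\to q$. So eventually $f>0$, and then $\hat q>0$ by (1). Let $\varphi(y)=y-1-\log y\ge0$. Inequality (1) says $\sum f\log\hat q\ge\sum f\log q$. Since $\sum f=\sum q=1$, this is the same as

$$\sum f\,\varphi(\hat q/f)+\sum\hat\delta\ \le\ \sum f\,\varphi(q/f).\tag{3}$$

The right side tends to $0$, and $\sum\hat\delta=1-\sum\hat q\ge0$. Hence $\varphi(\hat q/f)\to0$ on every path, which forces $\hat q\to q$. Since $\varphi(y)=(\tfrac12+o(1))(y-1)^2$ as $y\to1$, inequality (3) now reads

$$(\tfrac12+o(1))\|\hat\delta\|^2+\sum\hat\delta\ \le\ (\tfrac12+o(1))\|\delta\|^2 .$$

Both terms on the left are nonnegative, so the other two claims follow. ∎

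**Proposition 1.** *If $\pi_b\in\Pi^n$, then $\operatorname{RIS}\to v$ almost surely.*

*Proof.* Let $1_h$ indicate that a trajectory has path $h$. By Lemma 1 and the strong law,

$$\operatorname{RIS}=\sum_h\frac{q(h)}{\hat q(h)}\,\mathbf E_m[X1_h]\ \longrightarrow\ \sum_h\mathbf E[X1_h]=v.\qquad∎$$

## Appendix B: Asymptotic Variance Proof

In this appendix we prove the variance inequality.

**Theorem 1.** *If $\pi_b\in\Pi^n$, then (2) holds, and $\operatorname{Var}_A(\operatorname{RIS})\le\operatorname{Var}_A(\operatorname{OIS})$ whenever the left side is defined.*

We first show that the tail bound suffices.

**Lemma 2.** *If (2) holds for some finite $k$ and $\operatorname{Var}_A(\operatorname{RIS})=\tau^2$, then $\tau\le\sigma$.*

*Proof.* By (2), the normal limit $Z$ satisfies $\Pr(|Z|>t)\le\Pr(\sigma\chi_k\ge t)$ for all $t>0$. If $\tau>\sigma$, integrating these tails gives the contradiction

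$$\infty=\mathbf E\,e^{Z^2/(2\tau^2)}\le\mathbf E\,e^{\sigma^2\chi_k^2/(2\tau^2)}=(1-\sigma^2/\tau^2)^{-k/2}.\qquad∎$$

*Proof of Theorem 1.* Write $X=x+\xi$, where $x$ is the conditional mean of $X$ given the path. (For deterministic rewards, $\xi=0$.) Then $\sigma^2=\sigma_1^2+\sigma_2^2$, where $\sigma_1^2=\sum q\,(x-v)^2$ and $\sigma_2^2=\mathbf E\xi^2$. We have $\operatorname{OIS}-v=\sum x\delta+\mathbf E_m\xi$. Since $\hat q\to q$, we also have

$$\operatorname{RIS}-\operatorname{OIS}=\sum_h\frac{\mathbf E_m[X1_h]}{\hat q(h)}\,\big(q(h)-\hat q(h)\big)=\sum(x+o(1))(\hat\delta-\delta).$$

Adding the two equations and applying Lemma 1 gives

$$\operatorname{RIS}-v=\sum(x-v)\hat\delta+\mathbf E_m\xi+o(\|\delta\|).\tag{4}$$

By Cauchy–Schwarz and Lemma 1,

$$|\operatorname{RIS}-v|\le(\sigma_1+o(1))\|\delta\|+|\mathbf E_m\xi|.\tag{5}$$

The vector $\sqrt m\,\delta/\sqrt q$ has covariance $I-\sqrt q\sqrt q^{\,\top}$, a projection of rank $k-1$, and it is uncorrelated with $\mathbf E_m\xi$. By the central limit theorem, $\sqrt m$ times the right side of (5) converges in distribution to $\sigma_1\chi_{k-1}+\sigma_2|N|$, where $N$ is an independent standard normal variable. This limit is at most $\sigma(\chi_{k-1}^2+N^2)^{1/2}$, which has the law of $\sigma\chi_k$. Thus (2) holds, and Lemma 2 completes the proof. ∎

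## Appendix C: Continuous States and Actions

In this appendix the state and action spaces are arbitrary, and policies are densities with respect to a common measure.

### C.1 Definitions and Assumptions

Let $\Pi^n=\{\pi_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\mathbb R^d$, $\pi_b=\pi_0$, and $\pi_{\mathcal D}=\pi_{\hat\theta}$. Put $\ell_\theta=\log(w_{\pi_\theta}/w_{\pi_b})$. Then $\ell_0=0$, $\mathbf Ee^{\ell_\theta}\le1$, and $\operatorname{RIS}=\mathbf E_m[Xe^{-\ell_{\hat\theta}}]$. We use the following part of the usual regularity conditions for maximum likelihood.

**Assumption 1** (Regular class).

(a) On a ball $U\subseteq\Theta$ centered at $0$, $\ell_\theta$ is almost surely finite and twice differentiable in $\theta$. The operator norm of $\nabla^2\ell_\theta$ on $U$ is at most an integrable function $M(H)$.

(b) The coordinates of the score $s=\nabla\ell_0$ are linearly independent random variables.

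(c) $\hat\theta\to0$ in probability.

Proposition 2 gives a sufficient condition for (c). Let $J=-\mathbf E\nabla^2\ell_0$.

**Lemma 3.** *Under (a), $\mathbf E(a^\top s)^2\le a^\top Ja$ for all $a\in\mathbb R^d$, and $\mathbf Es=0$. For any random $\theta_m\to0$ in probability,*

$$\mathbf E_m\ell_{\theta_m}=\theta_m^\top\mathbf E_ms-\tfrac12\theta_m^\top J\theta_m+o_p(|\theta_m|^2).\tag{6}$$

*Proof.* Taylor's theorem gives $|\ell_\theta-\theta^\top s|\le M|\theta|^2/2$ on $U$. For small $t$, the variable $(e^{\ell_{ta}}+e^{\ell_{-ta}}-2)/t^2$ has mean at most $0$. It is at least $-M|a|^2$, because $e^y\ge1+y$. As $t\to0$ it tends to $(a^\top s)^2+a^\top\nabla^2\ell_0\,a$, so Fatou's lemma gives the first claim.

Next, $\theta^\top\mathbf Es-|\theta|^2\,\mathbf EM/2\le\mathbf E\ell_\theta\le0$ for all $\theta\in U$, so $\mathbf Es=0$.

Finally, let $\omega_r$ be the supremum of $|\ell_\theta-\theta^\top s-\tfrac12\theta^\top\nabla^2\ell_0\,\theta|/|\theta|^2$ over $0<|\theta|\le r$. For small $r$ we have $\omega_r\le M$, and $\omega_r\to0$ as $r\to0$. Hence $\mathbf E\omega_r\to0$. Markov's inequality for $\mathbf E_m\omega_r$ and the law of large numbers for $\nabla^2\ell_0$ give (6). ∎

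### C.2 Variance and Consistency Proofs

**Theorem 2.** *Under Assumption 1, the bound (2) holds with some $k\le d+1$. Moreover, $\operatorname{Var}_A(\operatorname{RIS})$ is defined and is at most $\operatorname{Var}_A(\operatorname{OIS})$.*

*Proof.* Let $V\subset L^2$ be the span of $X-v$ and the coordinates of $s$, with the $L^2$ inner product, and let $k=\dim V$. Define $\delta\in V$ by $\langle\delta,y\rangle=\mathbf E_my$ for all $y\in V$, and set $\hat\delta=\delta-\hat\theta^\top s$. Every element of $V$ has mean zero. The central limit theorem in an orthonormal basis therefore gives $\sqrt m\,\|\delta\|\to\chi_k$ in distribution.

*Sampling error.* By (1) and (6),

$$\hat\theta^\top J\hat\theta\le2\hat\theta^\top\mathbf E_ms+o_p(|\hat\theta|^2).$$

The matrix $J$ is positive definite by (b) and Lemma 3, so $\hat\theta=O_p(m^{-1/2})$. Using Lemma 3 again,

$$\|\hat\delta\|^2\le\|\delta\|^2-2\hat\theta^\top\mathbf E_ms+\hat\theta^\top J\hat\theta\le\|\delta\|^2+o_p(1/m).$$

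*Evaluation error.* Let $K=|s|^2+M$. If $\theta\in U$ and $K|\theta|^2\le1$, then $|\ell_\theta|\le\frac32\sqrt K|\theta|\le\frac32$. Since $|e^{-y}-1+y|\le y^2$ for $|y|\le\frac32$, it follows that

$$|e^{-\ell_\theta}-1+\theta^\top s|\le3K|\theta|^2 .$$

The maximum of $m$ independent copies of an integrable $W\ge0$ is $o_p(m)$, because $m\Pr(W>\epsilon m)\to0$ for every $\epsilon>0$. Taking $W=K$ shows that, with probability tending to one, the last display holds at $\hat\theta$ for every trajectory in $\mathcal D$. Taking $W=X^2$ shows that $3|\hat\theta|^2\max_i|X(H_i)|\,\mathbf E_mK=o_p(m^{-1/2})$. Since $\mathbf E_m[Xs]\to\mathbf E[Xs]=\mathbf E[(X-v)s]$, we obtain

$$\operatorname{RIS}-v=\mathbf E_m[X-v]-\hat\theta^\top\mathbf E[Xs]+o_p(m^{-1/2})=\langle X-v,\hat\delta\rangle+o_p(m^{-1/2}).\tag{7}$$

By Cauchy–Schwarz, $|\operatorname{RIS}-v|\le\sigma\|\delta\|+o_p(m^{-1/2})$. This proves (2).

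*Existence of the asymptotic variance.* Let $\theta^*=J^{-1}\mathbf E_ms$, which lies in $U$ with probability tending to one. On that event, (6) gives

$$0\le\mathbf E_m\ell_{\hat\theta}-\mathbf E_m\ell_{\theta^*}=-\tfrac12(\hat\theta-\theta^*)^\top J(\hat\theta-\theta^*)+o_p(1/m).$$

So $\hat\theta=\theta^*+o_p(m^{-1/2})$. By (7), $\operatorname{RIS}-v$ is an average of independent, identically distributed, centered, square-integrable variables, up to $o_p(m^{-1/2})$. Its scaled limit is normal, and Lemma 2 applies. ∎

Theorem 2 includes consistency in probability. The next result gives almost sure consistency.

**Proposition 2.** *Suppose that $\Theta$ is compact and convex, that (a) holds and its conditions extend to all of $\Theta$, and that only $\theta=0$ gives the trajectory distribution of $\pi_b$. Then $\hat\theta\to0$ almost surely. If $\sup_{\theta\in U}|X|e^{-\ell_\theta}$ is integrable, then also $\operatorname{RIS}\to v$ almost surely.*

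*Proof.* The map $\theta\mapsto\ell_\theta$ has the integrable Lipschitz constant $|s|+M\operatorname{diam}\Theta$. The strong law, applied to this constant and on finite covers of $\Theta$, gives $\mathbf E_m\ell_\theta\to\mathbf E\ell_\theta$ uniformly. The limit is continuous, and it is negative for $\theta\ne0$ by Jensen's inequality. Thus (1) forces $\hat\theta\to0$. For every small $r>0$, the strong law then gives

$$\limsup_m|\operatorname{RIS}-\operatorname{OIS}|\le\mathbf E\sup_{|\theta|\le r}|X|\,|e^{-\ell_\theta}-1| .$$

The right side tends to $0$ with $r$ by dominated convergence. ∎

## Appendix D: Smoothness Alone is Not Enough

This appendix shows that the qualifications in Section 4 cannot be removed. Both examples have one state, $L=1$, uniform $\pi_e=\pi_b$, and an infinitely differentiable class containing $\pi_b$.

**A non-normal limit.** Take $18$ actions. Let $y_0,\dots,y_{16}$ be a basis of the zero-sum vectors that is orthonormal for the norm of Section 3. The reward is $y_0/q$, so $v=0$ and $\sigma=1$. Consider the closed cone

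$$C=\Big\{r\Big(y_0+\sum_{j=1}^{16}u_jy_j\Big):r\in\mathbb R,\ |u|=1\Big\}.$$

The class consists of the points of $q+C$ with $|r|\le c$, for a small $c>0$. It is smoothly parameterized by $r=c\sin\theta_0$ and spherical coordinates for $u$.

For large $m$, a nearest point of $q+C$ to $f$ lies in the class. Using it in place of $q$ on the right of (3) gives $\|\hat\delta\|\le(1+o(1))\operatorname{dist}(\delta,C)$. In the basis $(y_j)$, the vector $\sqrt m\,\delta$ converges to a standard Gaussian $G=(G_0,G')\in\mathbb R\times\mathbb R^{16}$. The pair $\sqrt m\,(\delta,\hat q-q)$ is tight, and in any subsequential limit its second component is a nearest point of $C$ to $G$. That point is almost surely unique, with first coordinate $\tfrac12\operatorname{sign}(G_0)(|G_0|+|G'|)$. By (4),

$$\sqrt m\,\operatorname{RIS}\ \to\ \tfrac12\operatorname{sign}(G_0)\,\big(|G_0|-|G'|\big)\quad\text{in distribution}.$$

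This limit has mean zero. By the triangle inequality in $L^2$, its variance is at least $(4-1)^2/4=9/4>\sigma^2$. By Theorem 1, it is not normal.

**Continuous actions.** Let the action space be $[0,1]$. Let $p_1,p_2,\dots$ enumerate the step densities with rational breakpoints and values that equal $\frac12$ on the left half and lie in $[1,4]$ on the right half. Choose $p_1=\frac32$ on the right half, and let $p_0=1$. Fix a smooth $\psi:[0,1]\to[0,1]$ that is $0$ near $0$ and $1$ near $1$. Define $\pi_\theta=p_0$ for $\theta\le0$, and

$$\pi_{j+t}=(1-\psi(t))\,p_j+\psi(t)\,p_{j+1}\qquad(j=0,1,\dots;\ 0\le t\le1).$$

Let $F$ be the fraction of sampled actions in the left half, so $F\to\frac12$ almost surely. For $\theta\le1$, the average log-likelihood is at most $|1-2F|/2\to0$. For $\theta\ge1$, it is at most $F\log\frac12+(1-F)\log4\to\frac12\log2$. This second bound is attained by a $p_j$ that equals $4$ on small intervals around the sampled actions in the right half. So eventually every maximizer has $\theta\ge1$.

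If the reward vanishes on the right half, then eventually $\operatorname{RIS}=2\operatorname{OIS}$. With reward $1$ on the left half, RIS converges to $1$ although $v=\frac12$. With rewards $+1$ and $-1$ on the first and second quarters, $v=0$ and $\operatorname{Var}_A(\operatorname{RIS})=4\operatorname{Var}_A(\operatorname{OIS})=2$.

This class also satisfies both assumptions that Hanna et al. make for consistency. Its log-densities are bounded, so each sample log-likelihood converges almost surely. In the supremum distance between log-densities, the class is separable and the sample and expected log-likelihoods are $1$-Lipschitz.
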